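\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\W}{\bm{W}}
\newcommand{\Ub}{\bm{U}}
\newcommand{\Cb}{\bm{C}}
\newcommand{\Iden}{\bm{I}}
\newcommand{\bSi}{\bm{\Sigma}}
\newcommand{\x}{\bm{x}}
\newcommand{\cb}{\bm{c}}
\newcommand{\vb}{\bm{v}}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}
\newcommand{\ab}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\tn}[1]{\|#1\|_{\ell_2}}
\newcommand{\tf}[1]{\|#1\|_{F}}
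\newcommand{\tq}[1]{\|#1\|_{L^q}}

\begin{document}

\title{Early Stopping is Robust to Label Noise:\\ A Short Proof via Inexact Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wide neural network can memorize corrupted labels, yet gradient descent tends to learn the correct ones first. Li, Soltanolkotabi and Oymak proved this for one-hidden layer networks on clustered data by coupling two runs of gradient descent. We give a short, self-contained proof that follows a single run. We show that: (i) near the initialization, the training gradient is close to the gradient of a loss with one term per cluster, in which the labels appear only through their cluster averages; (ii) one descent inequality for this loss controls both the prediction error and the distance traveled. The argument gives every conclusion of the original theorem, in its precise form, under weaker hypotheses. In particular, the number of hidden units it needs is roughly the square root of the original requirement.
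\end{abstract}

\section{Introduction}

Overparameterized neural networks treat correct and incorrect labels differently. Given enough iterations they fit both, but a network that is stopped early often outputs the true class even on training samples whose labels were changed. Li, Soltanolkotabi and Oymak \cite{lso} observed this on MNIST with half of the labels corrupted, and they proved it for data that forms $K$ tight clusters. Their theorem allows a constant fraction of the labels in each cluster to be changed arbitrarily. It states that early stopped gradient descent stays near its initialization and classifies every point near a cluster center correctly.

The purpose of this paper is to give a simpler proof of that theorem. The original proof studies an auxiliary run of gradient descent in which each input is moved to its cluster center. It develops a convergence theory for low-rank Jacobians to handle this run. It then shows, by a joint induction on the gaps in the weights and in the residuals, that the true run stays close to the auxiliary one.

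We compare two \emph{gradients at the same point} instead of two trajectories. The true run then becomes gradient descent with a small additive error on a well-conditioned least-squares problem with $K$ terms, and such an iteration can be analyzed in a few lines. The auxiliary run, the coupling, the averaged Jacobians and the signal and noise subspaces are no longer needed. The only outside results we use are four textbook facts on concentration and covering, stated in Section \ref{sec nn}. Since the coupling was also the most expensive step, removing it improves the conditions on the width and on the cluster radius.

\subsection{Prior Art}

\noindent\textbf{Robustness to label corruption:} Deep networks can fit random labels \cite{zhang} and still tolerate heavy label noise \cite{rolnick}. The model and the theorem considered here are due to \cite{lso}, whose arXiv numbering we use. We also keep three of their ideas: comparing inputs with their centers, noting that corruption moves a cluster's average label only slightly, and using the balanced output layer to get subgaussian increments at initialization. Their framework was adapted to self-distillation in \cite{dong}. The auxiliary run on the centers reappears in work on label refinement \cite{zhou} and, recently, on outlier detection \cite{kim}. We know of no earlier proof of the theorem that avoids it. Other analyses of noisy labels use kernel ridge regression \cite{hu} or bound the risk of early stopped networks \cite{ji,richards}. These concern average error under random noise, whereas the present theorem concerns every point of every cluster under arbitrary corruption.

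\medskip
\noindent\textbf{Overparameterized neural networks:} A Jacobian that is well-conditioned at initialization remains so nearby when the network is wide \cite{du,moderate}, and this yields a local Polyak--\L{}ojasiewicz (PL) inequality \cite{liu}. We apply this standard reasoning to the cluster centers, with the entrywise concentration argument of \cite{du}. Approximately low-rank Jacobians are treated in \cite{lowrank} by coupling gradient descent to its linearization.

\medskip
\noindent\textbf{Inexact gradient methods:} Linear convergence under the PL inequality goes back to Polyak \cite{polyak}; see also \cite{karimi}. Its extension to gradients with additive errors is known. Our descent inequality \eqref{descent} and the residual bound that follows from it appear, for example, in Stonyakin, Kuruzov and Polyak \cite{skp}. Their bound on the distance traveled carries the square root of a condition number, which would be too costly here. We avoid that factor by adapting to inexact gradients the \L{}ojasiewicz-type path length argument that \cite{shortest,lso} use for exact ones.

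\subsection{Models}

The data and network models are those of \cite{lso}.

\begin{definition}[$(\eps_0,\delta)$ clusterable dataset]
Let $\eps_0,\delta>0$. Fix class labels $\alpha_1,\dots,\alpha_{\bar K}\in[-1,1]$ with pairwise distances at least $\delta$, and unit vectors $\cb_1,\dots,\cb_K\in\R^d$ called centers. Each center carries a class label, and centers with different labels are at least $2\eps_0$ apart. A dataset $\{(\x_i,\tilde y_i)\}_{i=1}^n$ is clusterable if each sample $i$ belongs to a cluster $\ell(i)$ such that
\[
\tn{\x_i}=1,\qquad \tn{\x_i-\cb_{\ell(i)}}\le\eps_0,\qquad \tilde y_i=\text{the label of }\cb_{\ell(i)},
\]
and the cluster sizes obey $c_{low}\,n/K\le n_\ell\le c_{up}\,n/K$ for constants $c_{low},c_{up}>0$. The ground truth label $\tilde y(\x)$ of a point $\x\in\R^d$ is the label of its nearest center. For a training input it is $\tilde y_i$.
\end{definition}

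\begin{definition}[$(\rho,\eps_0,\delta)$ corrupted dataset]\label{corrupted}
Let $0<\rho\le1$. A corrupted dataset $\{(\x_i,y_i)\}_{i=1}^n$ is obtained from a clusterable one by replacing, in each cluster $\ell$, at most $\rho n_\ell$ labels with arbitrary class labels.
\end{definition}

\noindent\textbf{Network model:} The network is $f(\W,\x)=\vb^T\phi(\W\x)$ with $\W\in\R^{k\times d}$. The activation acts entrywise and obeys $|\phi'|,|\phi''|\le\Gamma$ for some $\Gamma\ge1$. The vector $\vb$ is fixed. It has equally many entries $1/\sqrt k$ and $-1/\sqrt k$, and one zero entry if $k$ is odd. Thus
\begin{equation}\label{v}
\textstyle\sum_j v_j=0,\qquad |v_j|\le 1/\sqrt k,\qquad 1/2\le\tn{\vb}^2\le1.
\end{equation}
The matrix $\W_0$ has i.i.d.\ $\Nn(0,1)$ entries, and training proceeds by
\begin{equation}\label{gd}
\W_{\tau+1}=\W_\tau-\eta\nabla\Lc(\W_\tau),\qquad \Lc(\W)=\frac12\sum_{i=1}^n\big(f(\W,\x_i)-y_i\big)^2.
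\end{equation}
We say that $\W$ \emph{classifies $\x$ correctly} if $\tilde y(\x)$ is the unique class label nearest to $f(\W,\x)$. This holds whenever $|f(\W,\x)-\tilde y(\x)|<\delta/2$.

\section{Main results}

We write $\|\cdot\|$ for the spectral norm and $\odot$ for the entrywise product. The positive constants $C_1,\dots,C_4,c_1,c_2$ depend only on $c_{low}$. We assume $K\ge2$, since the probability bound below is vacuous for $K=1$. The diversity of the centers is measured as in \cite{lso}.

\begin{definition}[Neural net cluster covariance]
Let $\Cb=[\cb_1~\dots~\cb_K]^T$ and $\g\sim\Nn(0,\Iden_d)$. We denote by $\la$ the smallest eigenvalue of
\[
\bSi=(\Cb\Cb^T)\odot\E\big[\phi'(\Cb\g)\phi'(\Cb\g)^T\big].
\]
\end{definition}

The logarithmic factor in the stopping time is $\Lambda=\log(\Gamma\sqrt{n\log K}/\rho)$. We will use the following consequences of the definitions without comment:
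\begin{equation}\label{trivial}
\la\le\bSi_{11}\le\Gamma^2,\qquad \|\Cb\|\ge1,\qquad c_{low}\le1\le c_{up},\qquad n\ge K,\qquad \Lambda\ge\log\sqrt{2\log 2}>0.16.
\end{equation}

\begin{theorem}[Main result]\label{main}
Run gradient descent \eqref{gd} on a $(\rho,\eps_0,\delta)$ corrupted dataset with $\la>0$. Suppose
\[
k\ge C_1\frac{\Gamma^4K\log K\,\|\Cb\|^2}{\la^2}\qquad\text{and}\qquad 0<\eta\le\frac{K}{2c_{up}n\Gamma^2\|\Cb\|^2},
\]
and set
\[
T=C_2\frac{K\Lambda}{\eta n\la},\qquad T_{\max}=\frac{c_1}{\eta n\Gamma^2\eps_0},\qquad \zeta=C_3\frac{\eps_0\Gamma^3K\sqrt{\log K}}{\la}.
\]
With probability at least $1-3/K^{100}-Ke^{-100d}$, statements (i)--(iii) hold for all $T\le\tau\le T_{\max}$, and (iv) holds for all $0\le\tau\le T_{\max}$.
\begin{itemize}
\item[(i)] $\big(\frac1n\sum_{i=1}^n(f(\W_\tau,\x_i)-\tilde y_i)^2\big)^{1/2}\le3\rho+\zeta$.
\item[(ii)] If $\rho\le\delta/8$, then $\W_\tau$ classifies all but at most a fraction $8\zeta/\delta$ of the training inputs correctly.
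\item[(iii)] If $\rho\le\delta/8$ and
\begin{equation}\label{radius}
\eps_0\le c_2\,\delta\min\Big(\frac{\la}{\Gamma^3K^{3/2}\sqrt{\log K}},\ \frac1{\Gamma\sqrt d}\Big),
\end{equation}
then $\W_\tau$ correctly classifies every $\x\in\R^d$ within distance $\eps_0$ of a center. For the training inputs alone, $d$ may be replaced by $\log n$ in \eqref{radius}.
\item[(iv)] $\tf{\W_\tau-\W_0}\le C_4\Gamma\sqrt{K\log K/\la}$.
\end{itemize}
\end{theorem}

The main result of \cite{lso} is stated in abridged form as their Theorem 2.2 and precisely as their Theorem 8.13. The table compares the precise form with Theorem \ref{main}, omitting unspecified constants. The step size, the corruption level and the probability are the same in both. By \eqref{trivial} and $\log K\le K$, each of their hypotheses implies ours, and each of our conclusions implies theirs.

\begin{center}
\renewcommand{\arraystretch}{1.45}
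\begin{tabular}{lll}
\toprule
 & \cite[Theorem 8.13]{lso} & Theorem \ref{main}\\
\midrule
Hidden units & $\Gamma^{10}K^2\|\Cb\|^4\Lambda^6/\la^4$ & $\Gamma^4K\log K\,\|\Cb\|^2/\la^2$\\
Stopping time & $K\Lambda/(\eta n\la)$ & any time in $[T,T_{\max}]$\\
Error in (i) & $4\rho+\zeta\Lambda$ & $3\rho+\zeta$\\
Fraction in (ii) & $\zeta\Lambda/\delta$ & $\zeta/\delta$\\
Radius in (iii) & $\delta\min\big(\frac{\la^2}{\Gamma^5K^2\Lambda^3},\frac1{\Gamma\sqrt d}\big)$ & $\delta\min\big(\frac{\la}{\Gamma^3K^{3/2}\sqrt{\log K}},\frac1{\Gamma\sqrt d}\big)$\\
Distance in (iv) & $\Gamma\sqrt{K\log K/\la}+\tau\eta\eps_0\Gamma^4Kn\Lambda^2/\la$ & $\Gamma\sqrt{K\log K/\la}$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Robustness.} The event on which the theorem holds does not depend on the labels. The corruption may therefore be chosen after $\W_0$ is drawn.

\medskip
\noindent\textbf{Early stopping time.} Theorem 8.13 of \cite{lso} assumes throughout that $\eps_0$ is at most a small constant times $\la/(\Gamma^2K\Lambda)$. This is the condition $T_{\max}\ge2T$, so their stopping time lies in our window. With the largest permitted step size, $T$ is of order $\Gamma^2\|\Cb\|^2\Lambda/\la$, which is the time in their abridged statement.

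\medskip
\noindent\textbf{Modest overparameterization.} Our width is the one that \cite[Theorem 5.1]{lso} requires when all inputs sit exactly at their centers. It does not involve $n$, $\rho$ or $\delta$. We also do not need $k\gtrsim d$, which enters the original proof through its Theorem 10.1.

\medskip
\noindent\textbf{Distance from initialization.} The bound in (iv) has no term that grows with $\tau$. A single ball contains the iterates up to time $T_{\max}$.

\subsection{To classify whole neighborhoods the radius must shrink with the dimension}

The requirement $\eps_0\lesssim\delta/(\Gamma\sqrt d)$ is part of the precise theorem of \cite{lso} but is not displayed in the abridged one. It cannot be dropped. Take $\phi(z)=z$, an even $k$, $\eps_0\le1/2$, and two orthogonal centers with labels $1$ and $-1$. Place $n/2$ uncorrupted samples at each center. Then $\la=\|\Cb\|=1$ and $f(\W_\tau,\x)=\bb_\tau^T\x$, where $\bb_\tau=\W_\tau^T\vb$ and $\bb_0\sim\Nn(0,\Iden_d)$. Training moves $\bb_\tau^T\cb_1$ monotonically toward $1$, and it never changes the component $\bb^\perp$ orthogonal to both centers. The unit vector
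\[
\x=\sqrt{1-\eps_0^2/4}\;\cb_1-\frac{\eps_0}{2}\,\frac{\bb^\perp}{\tn{\bb^\perp}}
\]
is within $\eps_0$ of $\cb_1$, and $f(\W_\tau,\x)\le\max(1,|\bb_0^T\cb_1|)-\eps_0\tn{\bb^\perp}/2$ for all $\tau$. As $\eps_0\sqrt d\to\infty$, this point is misclassified at every iteration with probability tending to one.

\subsection{Key Technical Ideas}

Let $p_\ell=n_\ell/n$, and let $\bar y_\ell$ be the average of the \emph{corrupted} labels in cluster $\ell$. At most a fraction $\rho$ of these labels has changed, each by at most $2$, so
\begin{equation}\label{mean}
|\bar y_{\ell(i)}-\tilde y_i|\le2\rho\qquad\text{for all }i.
\end{equation}
It is therefore enough to show that the network learns the averages. We measure its progress by the \emph{cluster loss}
\begin{equation}\label{F}
F(\W)=\frac12\sum_{\ell=1}^Kp_\ell\big(f(\W,\cb_\ell)-\bar y_\ell\big)^2.
\end{equation}
The gradient of a quadratic loss is affine in the labels. Hence, with all gradients taken in $\W$,
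\begin{equation}\label{gradF}
\nabla F(\W)=\frac1n\sum_{i=1}^n\big(f(\W,\cb_{\ell(i)})-y_i\big)\nabla f(\W,\cb_{\ell(i)}).
\end{equation}
This is the formula for $\frac1n\nabla\Lc(\W)$ with each input replaced by its center. So \eqref{gd} is gradient descent on $F$ with step size $\eta n$ and an error proportional to $\eps_0$. The loss $F$ falls geometrically to a small floor, which determines $T$. The errors can push the weights away from $\W_0$ at most linearly in time, which determines $T_{\max}$.

\section{Conclusions}

On clustered data, the robustness of early stopping follows from two facts: averaging within a cluster suppresses the corruption, and gradient descent under a PL inequality tolerates small gradient errors. This gives a short proof of the theorem of \cite{lso} with a smaller width and a larger cluster radius. We do not claim that the resulting powers of $K$ and $\la$ are optimal. Like the original, the proof needs a smooth activation, and an equally short treatment of ReLU or of deeper networks would be of interest.

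\section{Technical Approach and General Theory}

The analysis of the iterates uses nothing specific to neural networks. Let $F:\R^p\to[0,\infty)$ be differentiable, and let $\Dc$ be the closed ball of radius $R$ around $\bt_0$. Given a map $\g:\R^p\to\R^p$, consider
\[
\bt_{\tau+1}=\bt_\tau-h\,\g(\bt_\tau),\qquad r_\tau=\sqrt{2F(\bt_\tau)}.
\]
We fix $h,\sigma,\xi>0$ with $h\sigma^2\le1$ and require the following at every $\bt\in\Dc$.

\begin{assumption}[Smoothness]\label{smooth}
$F(\bt+\bm u)\le F(\bt)+\langle\nabla F(\bt),\bm u\rangle+\frac1{2h}\tn{\bm u}^2$ for all $\bm u\in\R^p$.
\end{assumption}

\begin{assumption}[PL inequality]\label{pl}
$\tn{\nabla F(\bt)}^2\ge2\sigma^2F(\bt)$.
\end{assumption}

\begin{assumption}[Gradient error]\label{error}
$\tn{\g(\bt)-\nabla F(\bt)}\le\xi$.
\end{assumption}

\begin{theorem}[Gradient descent with inexact gradients]\label{meta}
Under Assumptions \ref{smooth}--\ref{error}, every $\tau$ with $2r_0/\sigma+3\tau h\xi\le R$ satisfies
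\[
\tn{\bt_\tau-\bt_0}\le\frac{2r_0}{\sigma}+3\tau h\xi\qquad\text{and}\qquad r_\tau\le e^{-\tau h\sigma^2/2}\,r_0+\frac\xi\sigma.
\]
\end{theorem}

\section{Proofs}

\subsection{Proofs for General Theory}

\begin{proof}[Proof of Theorem \ref{meta}]
By induction on $\tau$, we may assume that $\bt_t\in\Dc$ for all $t<\tau$. For such $t$, put $G_t=\tn{\nabla F(\bt_t)}$. Assumption \ref{smooth} with $\bm u=-h\g(\bt_t)$ gives, after completing the square,
\begin{equation}\label{descent}
r_{t+1}^2\le r_t^2-hG_t^2+h\tn{\g(\bt_t)-\nabla F(\bt_t)}^2\le r_t^2-h(G_t^2-\xi^2).
\end{equation}
Since $G_t\ge\sigma r_t$, we get $r_{t+1}^2\le(1-h\sigma^2)r_t^2+h\xi^2$. Hence $r_\tau^2\le e^{-\tau h\sigma^2}r_0^2+\xi^2/\sigma^2$, which implies the second claim.

For the first claim, let $s_t=\sqrt{\sigma^2r_t^2+\xi^2}$, so that $\xi\le s_t\le\sqrt{G_t^2+\xi^2}$. By \eqref{descent},
\[
2(s_t-s_{t+1})\ge\frac{s_t^2-s_{t+1}^2}{s_t}\ge h\sigma^2\Big(\frac{G_t^2+\xi^2}{s_t}-\frac{2\xi^2}{s_t}\Big)\ge h\sigma^2(G_t-2\xi).
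\]
Therefore $\tn{\bt_{t+1}-\bt_t}\le h(G_t+\xi)\le2(s_t-s_{t+1})/\sigma^2+3h\xi$. Sum over $t<\tau$ and use $s_0-s_\tau\le s_0-\xi\le\sigma r_0$.
\end{proof}

\subsection{Proofs for Neural Networks}\label{sec nn}

We apply Theorem \ref{meta} to the cluster loss \eqref{F}, with $\g=\frac1n\nabla\Lc$, $h=\eta n$ and $\Dc=\{\W:\tf{\W-\W_0}\le R\}$. For a large absolute constant $A\ge1$, set
\begin{equation}\label{params}
M=A\Gamma\sqrt{\log K},\qquad \sigma^2=\frac{c_{low}\la}{16K},\qquad R=\frac{4M}{\sigma},\qquad \Omega=A\Gamma R\,\eps_0,\qquad \xi=3\Gamma\Omega.
\end{equation}
Here $M$ will bound the initial residual, and $\Omega$ the typical variation of the network within a cluster. Note that $h\sigma^2\le1$, $\sigma\le\Gamma$, $M\le\Gamma R$ and $R\ge\sqrt{\log K}$. With $C_1=4096A^2/c_{low}$, the hypothesis on $k$ reads
\begin{equation}\label{width}
\frac{\Gamma\|\Cb\|R}{\sqrt k}\le\frac{\sqrt\la}{4},\qquad\text{and in particular}\qquad R\le\frac{\sqrt k}4.
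\end{equation}

We have $\nabla f(\W,\x)=(\vb\odot\phi'(\W\x))\,\x^T$. For any $\W,\W',\Ub,\x$ and any unit vector $\cb$, \eqref{v} and the bounds on $\phi',\phi''$ give
\begin{gather}
\tf{\nabla f(\W,\cb)}\le\Gamma,\qquad |f(\W+\Ub,\cb)-f(\W,\cb)|\le\Gamma\tn{\Ub\cb},\label{lip}\\
|f(\W+\Ub,\cb)-f(\W,\cb)-\langle\nabla f(\W,\cb),\Ub\rangle|\le\frac{\Gamma}{2\sqrt k}\tn{\Ub\cb}^2,\label{taylor}\\
\tf{\nabla f(\W',\x)-\nabla f(\W,\cb)}\le\Gamma\tn{\x-\cb}+\frac\Gamma{\sqrt k}\tn{\W'\x-\W\cb}.\label{gradlip}
\end{gather}
The last line uses $\ab'\x^T-\ab\cb^T=\ab'(\x-\cb)^T+(\ab'-\ab)\cb^T$.

The effect of moving an input is controlled by a single quantity, which depends on the weights only through $\W_0$. For $\x,\x'\in\R^d$ let
\[
\omega(\x,\x')=|f(\W_0,\x)-f(\W_0,\x')|+\Gamma R\Big(2\tn{\x-\x'}+\frac{\tn{\W_0(\x-\x')}}{\sqrt k}\Big),
\]
and write $\omega_i=\omega(\x_i,\cb_{\ell(i)})$. For $\W\in\Dc$ we have $\tn{\W(\x-\cb)}\le\tn{\W_0(\x-\cb)}+\sqrt k\,\tn{\x-\cb}$. So by \eqref{gradlip}, the second summand of $\omega(\x,\cb)$ is at least $R\,\tf{\nabla f(\W,\x)-\nabla f(\W,\cb)}$ throughout $\Dc$. Integrating along the segment from $\W_0$ to $\W$, we obtain
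\begin{equation}\label{osc}
|f(\W,\x)-f(\W,\cb)|\le\omega(\x,\cb),\qquad \tf{\nabla f(\W,\x)-\nabla f(\W,\cb)}\le\frac{\omega(\x,\cb)}R\qquad(\W\in\Dc).
\end{equation}

We now turn to the initialization. Write $\tq{X}=(\E|X|^q)^{1/q}$ for $q\ge2$, and let $\lesssim$ hide absolute constants that do not depend on $A$. We use the following facts from \cite[Sections 2.2, 2.5, 2.6, 3.1 and 4.2]{hdp}.
\begin{itemize}
\item[(F1)] A sum of $k$ independent variables in $[-b,b]$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2kb^2)}$.
\item[(F2)] If $\psi_1,\dots,\psi_k$ are independent, $|\psi_j|\le b|z_j|$ with $z_j\sim\Nn(0,1)$, and $\tn{\vb}\le1$, then $\tq{\sum_jv_j(\psi_j-\E\psi_j)}\lesssim b\sqrt q$.
\item[(F3)] The length $X$ of a standard Gaussian vector in $\R^k$ obeys $\tq{X}\lesssim\sqrt k+\sqrt q$.
\item[(F4)] A ball of radius $\eps$ in $\R^d$ is covered by at most $9^d$ balls of radius $\eps/4$ with centers in it.
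\end{itemize}
Let $\Jc(\W)\in\R^{K\times kd}$ be the matrix whose rows are the vectorized gradients $\nabla f(\W,\cb_\ell)$.

\begin{lemma}[Properties at initialization]\label{init}
If $A$ is large enough, the following hold with probability at least $1-4K^{-101}-Ke^{-100d}$.
\begin{itemize}
\item[(a)] $\Jc(\W_0)\Jc(\W_0)^T\succeq\frac\la4\Iden$.
\item[(b)] $|f(\W_0,\cb_\ell)|+1\le M$ for all $\ell$.
\item[(c)] $\big(\frac1n\sum_i\omega_i^2\big)^{1/2}\le\Omega$ and $\max_i\omega_i\le\Omega+A\Gamma\eps_0\sqrt{\log n}$.
\item[(d)] $\omega(\x,\cb_\ell)\le\Omega+A\Gamma\eps_0\sqrt d$ for all $\ell$ and all $\x$ with $\tn{\x-\cb_\ell}\le\eps_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\w_1,\dots,\w_k$ be the rows of $\W_0$.

(a) The matrix $\Jc(\W_0)\Jc(\W_0)^T$ has entries $\cb_\ell^T\cb_{\ell'}\sum_jv_j^2\phi'(\w_j^T\cb_\ell)\phi'(\w_j^T\cb_{\ell'})$ and mean $\tn{\vb}^2\bSi\succeq\frac\la2\Iden$. Put $t=\la/(4\sqrt K\|\Cb\|)$. By (F1), all $K^2$ sums over $j$ are within $t$ of their means, except with probability $2K^2e^{-kt^2/(2\Gamma^4)}\le K^{-101}$. The matrix then differs from its mean by at most $t\tf{\Cb\Cb^T}\le t\sqrt K\|\Cb\|=\la/4$ in Frobenius norm.

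For the other parts, fix $\x,\x'\in\R^d$ and let $\psi_j=\phi(\w_j^T\x)-\phi(\w_j^T\x')$. These variables are i.i.d.\ with $|\psi_j|\le\Gamma|\w_j^T(\x-\x')|$, and $\sum_jv_j\E\psi_j=0$ by \eqref{v}. So (F2), (F3) and $R\le\sqrt k$ give
\begin{equation}\label{moments}
\tq{f(\W_0,\x)-f(\W_0,\x')}\lesssim\Gamma\sqrt q\,\tn{\x-\x'},\qquad \tq{\omega(\x,\x')}\le\kappa_q\tn{\x-\x'},
\end{equation}
where $\kappa_q\lesssim\Gamma(R+\sqrt q)$. We pass to tail bounds by Markov's inequality: $|X|\le e\tq{X}$ except with probability $e^{-q}$.

(b) Since $f(\W_0,\bm 0)=\phi(0)\sum_jv_j=0$, we can use \eqref{moments} with $\x'=\bm 0$ and $q=102\log K$. A union bound over the centers gives failure probability at most $K^{-101}$.

(c) By the triangle inequality in $L^{q/2}$, the $L^q$ norm of $(\frac1n\sum_i\omega_i^2)^{1/2}$ is at most $\kappa_q\eps_0$. Take $q=101\log K$, for which $\kappa_q\lesssim\Gamma R$. For the maximum, take $q=102\log n$ and a union bound over $i$. Each of the two bounds fails with probability at most $K^{-101}$.

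(d) We use a one-step form of the classical chaining argument. Let $q=100d$ and
\[
m=\sup_{\ab\in\R^d,\ \eps>0}\ \frac1\eps\,\Big\|\sup_{\tn{\x-\ab}\le\eps}\omega(\x,\ab)\Big\|_{L^q}.
\]
This is finite because $\omega(\x,\ab)\le2\Gamma(R+\tf{\W_0})\tn{\x-\ab}$. Cover the ball of radius $\eps$ around $\ab$ as in (F4), with centers $\ab_s$. Since $\omega$ obeys the triangle inequality,
\[
\sup_{\tn{\x-\ab}\le\eps}\omega(\x,\ab)\le\max_s\Big(\omega(\ab_s,\ab)+\sup_{\tn{\x-\ab_s}\le\eps/4}\omega(\x,\ab_s)\Big).
\]
The $L^q$ norm of a maximum of $9^d$ nonnegative variables is at most $9^{d/q}\le2$ times the largest of their norms. Hence $m\le2(\kappa_q+m/4)$, that is, $m\le4\kappa_q\lesssim\Gamma(R+\sqrt d)$. Markov's inequality at each of the $K$ centers gives (d), except with probability $Ke^{-100d}$.
\end{proof}

The rest of the argument is deterministic.

\begin{lemma}[Properties of the cluster loss]\label{verify}
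On the event of Lemma \ref{init}, Assumptions \ref{smooth}--\ref{error} hold on $\Dc$, and $r_0\le M$.
\end{lemma}

\begin{proof}
Part (b) gives $r_0\le M$. Fix $\W\in\Dc$ and put $u_\ell=f(\W,\cb_\ell)-\bar y_\ell$. By (b) and \eqref{lip},
\begin{equation}\label{crude}
|f(\W,\cb_\ell)-y|\le M+\Gamma R\le2\Gamma R\qquad\text{for all }y\in[-1,1].
\end{equation}
We also use that $\sum_\ell\tn{\Ub\cb_\ell}^2\le\|\Cb\|^2\tf{\Ub}^2$ for every $\Ub$.

\smallskip
\noindent\textbf{Smoothness:} Expand the squares in $F(\W+\Ub)$ and apply \eqref{lip} and \eqref{taylor}. Since $|u_\ell|\le2\Gamma R\le\Gamma\sqrt k$,
\begin{align*}
F(\W+\Ub)-F(\W)-\langle\nabla F(\W),\Ub\rangle&\le\sum_\ell p_\ell\Big(\frac{\Gamma|u_\ell|}{2\sqrt k}+\frac{\Gamma^2}2\Big)\tn{\Ub\cb_\ell}^2\\
&\le\frac{c_{up}\Gamma^2\|\Cb\|^2}{K}\tf{\Ub}^2\le\frac{\tf{\Ub}^2}{2h}.
\end{align*}

\noindent\textbf{PL inequality:} Applying \eqref{gradlip} to each row and then \eqref{width}, we get $\tf{\Jc(\W)-\Jc(\W_0)}\le\Gamma\|\Cb\|R/\sqrt k\le\sqrt\la/4$. With (a), this gives $\tn{\Jc(\W)^T\ab}\ge\frac{\sqrt\la}4\tn{\ab}$ for all $\ab\in\R^K$. The choice $a_\ell=p_\ell u_\ell$ yields
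\[
\tf{\nabla F(\W)}^2\ge\frac\la{16}\sum_\ell p_\ell^2u_\ell^2\ge\frac{c_{low}\la}{16K}\sum_\ell p_\ell u_\ell^2=2\sigma^2F(\W).
\]

\noindent\textbf{Gradient error:} By \eqref{gradF}, the difference $\frac1n\nabla\Lc(\W)-\nabla F(\W)$ is the average over $i$ of
\[
\big(f(\W,\x_i)-f(\W,\cb_{\ell(i)})\big)\nabla f(\W,\x_i)+\big(f(\W,\cb_{\ell(i)})-y_i\big)\big(\nabla f(\W,\x_i)-\nabla f(\W,\cb_{\ell(i)})\big).
\]
By \eqref{lip}, \eqref{osc} and \eqref{crude}, this term has norm at most $\Gamma\omega_i+2\Gamma R\cdot\omega_i/R=3\Gamma\omega_i$. By (c), the average has norm at most $3\Gamma\Omega=\xi$.
\end{proof}

\subsection{Completing the Proof of Theorem \ref{main}}

We work on the event of Lemma \ref{init}, which has at least the stated probability. Take $c_1=1/(18A)$. For $\tau\le T_{\max}$ we then have $3\tau h\xi\le R/2$, while $2r_0/\sigma\le R/2$. By Lemma \ref{verify}, Theorem \ref{meta} applies and gives
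\begin{equation}\label{key}
\W_\tau\in\Dc\qquad\text{and}\qquad r_\tau\le Me^{-\tau h\sigma^2/2}+\xi/\sigma.
\end{equation}
We have $M=Ae^\Lambda\rho/\sqrt n$, and $\tau h\sigma^2/2\ge C_2c_{low}\Lambda/32$ when $\tau\ge T$. Since $\Lambda>0.16$, a large enough $C_2$ makes this at least $\Lambda+\log A$. Taking $C_3=256A^2/c_{low}$, we conclude that for $T\le\tau\le T_{\max}$,
\begin{equation}\label{final}
r_\tau\le\frac\rho{\sqrt n}+\frac\xi\sigma,\qquad\text{where}\qquad \frac\xi\sigma+\Omega\le\frac{4\Gamma\Omega}\sigma=\zeta.
\end{equation}

\noindent\textbf{First statement:} Note that $r_\tau^2=\frac1n\sum_i(f(\W_\tau,\cb_{\ell(i)})-\bar y_{\ell(i)})^2$. By \eqref{osc}, (c) and \eqref{final},
\begin{equation}\label{rms}
\Big(\frac1n\sum_{i=1}^n\big(f(\W_\tau,\x_i)-\bar y_{\ell(i)}\big)^2\Big)^{1/2}\le r_\tau+\Omega\le\frac\rho{\sqrt n}+\zeta.
\end{equation}
Combining this with \eqref{mean} proves (i).

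\medskip
\noindent\textbf{Second statement:} A misclassified training input has $|f(\W_\tau,\x_i)-\bar y_{\ell(i)}|\ge\delta/2-2\rho\ge\delta/4$. If there are $N\ge1$ of them, then \eqref{rms} gives
\[
\sqrt N\,\delta/4\le\rho+\sqrt n\,\zeta\le\sqrt N\,\delta/8+\sqrt n\,\zeta.
\]
Hence $N/n\le\sqrt{N/n}\le8\zeta/\delta$.

\medskip
\noindent\textbf{Third statement:} Let $\x$ be within $\eps_0$ of some center, and hence of its nearest center $\cb_\ell$. We have $|f(\W_\tau,\cb_\ell)-\bar y_\ell|\le r_\tau/\sqrt{p_\ell}$ and $p_\ell\ge\max(1/n,\,c_{low}/K)$. So \eqref{mean}, \eqref{osc}, (d) and \eqref{final} give
\[
|f(\W_\tau,\x)-\tilde y(\x)|\le2\rho+\frac{r_\tau}{\sqrt{p_\ell}}+\omega(\x,\cb_\ell)\le3\rho+\sqrt{\frac K{c_{low}}}\,\zeta+A\Gamma\eps_0\sqrt d.
\]
The first term is at most $3\delta/8$. Under \eqref{radius} with $c_2$ small enough, the other two add up to less than $\delta/8$. Thus $\x$ is classified correctly. For a training input we may use the second bound of (c) in place of (d), which replaces $d$ by $\log n$.

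\medskip
\noindent\textbf{Fourth statement:} This is the inclusion $\W_\tau\in\Dc$ in \eqref{key}, with $C_4=16A/\sqrt{c_{low}}$. \qed

\end{document}
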